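# CONDITIONING ON THE SAMPLE QUANTILE: A SHORT ANALYSIS OF THE KERNEL QUANTILE SENSITIVITY ESTIMATOR FOR I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Hong (2007) estimate a quantile sensitivity by evaluating a kernel regression at the sample quantile. We give a short proof of their central limit theorem for i.i.d. data. Given the sample quantile, the estimator is a ratio of sums of independent terms, and one application of Lyapunov's theorem suffices. We keep the original moment conditions, but use no derivative of the kernel, two local derivatives of the densities instead of four, and bandwidths with $n\delta_n\to\infty$ and $n\delta_n^5\to c<\infty$. We also correct the bias constant and identify a tail condition that is necessary and sufficient for the limit. The condition always holds for normal and compactly supported kernels.

## 1 INTRODUCTION

Value-at-risk and many service-level targets are quantiles of a random output $L(\theta)$. The derivative of the $\alpha$-quantile $q_\alpha(\theta)$ describes how such a measure responds to the parameter $\theta$. In regular models,
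$$q_\alpha'(\theta)=E[L'(\theta)\mid L(\theta)=q_\alpha(\theta)].\tag{1}$$
Estimating it is therefore a regression problem at a point that must itself be estimated.

Gouriéroux, Laurent, and Scaillet (2000) use kernel smoothing for this problem in portfolio models. Hong (2009) establishes (1) for simulation models and estimates it by batching. Liu and Hong (2007) state consistency and asymptotic normality of a kernel estimator, and Liu and Hong (2009) also cover steady-state output. Peng et al. (2017) analyze this estimator and two others in a common framework. Gribkova, Su, and Zitikis (2023) study a related estimator based on concomitants of order statistics.

The argument outlined by Liu and Hong (2007) has two stages. The first is a central limit theorem at the true quantile, of the type proved by Schuster (1972). The second shows that inserting the sample quantile has a negligible effect. That stage uses four derivatives of the kernel and of the densities, and it needs $n\delta_n^3$ to stay away from zero. The general-purpose alternative for the second stage is a uniform approximation from empirical process theory (see van der Vaart and Wellner 2007).

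In this paper we remove the second stage. Given that the sample quantile equals $y$, the data behave as independent observations, with a prescribed number on each side of $y$. These numbers differ from their expected values in an ordinary sample by a factor $1+O(n^{-1/2})$, which is invisible at the scale $(n\delta_n)^{-1/2}$ of the estimator. The usual computation of a mean and a variance then proves the theorem. We never compare the estimator at two points, so we need neither an expansion of the kernel nor a maximal inequality.

The conditioning property is classical (David and Nagaraja 2003; see Kaufmann and Reiss 1992 for random vectors). The closest use of it that we know is in nearest-neighbor estimation (Mack and Rosenblatt 1979, Mack 1981), where the order statistic is the bandwidth of the kernel. We borrow this device and apply it to the center of the kernel. Our detailed comparisons are with Liu and Hong (2007); we have not compared the later proofs line by line, and we do not treat dependent data.

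Section 2 sets out the problem and two standard tools. Section 3 proves consistency and asymptotic normality. Section 4 notes the consequences for choosing the kernel and bandwidth. Section 5 shows why the original statement needs correction, and Section 6 concludes.

## 2 BACKGROUND

Fix $\theta$ and $0<\alpha<1$, and write $L=L(\theta)$, $D=L'(\theta)$ and $q=q_\alpha(\theta)$. The following two assumptions are in force throughout.

**Assumption 1.** *The pairs $(L_i,D_i)$, $1\le i\le n$, are i.i.d. copies of $(L,D)$. The distribution function $F$ of $L$ satisfies $F(q)=\alpha$ and has a density $g_0$ that is continuous and positive at $q$.*

**Assumption 2.** *The kernel $K$ is a bounded symmetric density with $\kappa=\int u^2K(u)\,du<\infty$ and $uK(u)\to0$ as $|u|\to\infty$. The bandwidth $\delta=\delta_n$ satisfies $\delta\to0$ and $n\delta\to\infty$.*

Fix a version of the conditional law of $D$ given $L$. For a function $p$ with $E|p(D)|<\infty$, define the integrable function
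$$G_p(x)=g_0(x)\,E[p(D)\mid L=x].$$
We call it $g_m$ when $p(d)=d^m$ and $h_m$ when $p(d)=|d|^m$. If $(L,D)$ has a joint density $f$, then $G_p(x)=\int p(t)f(x,t)\,dt$, in agreement with the notation of Liu and Hong (2007). A joint density is not required, so $D$ may also be a function of $L$.

Let $\hat q$ be the $k$-th smallest of $L_1,\dots,L_n$, where $k=n\alpha+O(1)$. The estimator is $V_n=R_n/Q_n$, where $0/0=0$ and
$$R_n=\frac1{n\delta}\sum_{i=1}^nD_iK_i,\qquad Q_n=\frac1{n\delta}\sum_{i=1}^nK_i,\qquad K_i=K\Big(\frac{\hat q-L_i}{\delta}\Big).$$
Its target is the right-hand side of (1),
$$r=g_1(q)/g_0(q).$$

**Remark 1.** Liu and Hong (2007) take the identity $q_\alpha'(\theta)=r$ from earlier work. It plays no part in our limit theorems, but we recall a standard derivation (cf. Hong 2009). Suppose that $L'(\theta)$ exists a.s., that $L(\cdot)$ has an integrable Lipschitz constant, that $g_1$ is continuous at $q$, and that the distribution function $F(x;\theta)$ is jointly $C^1$ near $(q,\theta)$. Let $\varphi'$ be continuous and supported near $q$. Differentiating
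$$E\varphi(L(\theta))=\varphi(\infty)-\int\varphi'(x)F(x;\theta)\,dx$$
by dominated convergence gives $\int\varphi'g_1=-\int\varphi'\,\partial_\theta F$. Hence $g_1=-\partial_\theta F$ almost everywhere near $q$, and at $q$ by continuity. The implicit function theorem, applied to $F(q_\alpha(\theta);\theta)=\alpha$, gives $q_\alpha'(\theta)=r$.

Our first tool is Lyapunov's theorem (Billingsley 1995, Theorem 27.3), in the following form. *If $\xi_{n1},\dots,\xi_{nn}$ are independent for each $n$, $\sum_i\operatorname{Var}\xi_{ni}\to s^2$, and $\sum_iE|\xi_{ni}|^{2+\gamma}\to0$ for some $\gamma>0$, then $\sum_i(\xi_{ni}-E\xi_{ni})\Rightarrow sN(0,1)$.* Centering multiplies the moment bound by at most $2^{2+\gamma}$, and the case $s=0$ follows from Chebyshev's inequality.

The second is Bochner's lemma (Parzen 1962), with a moving center.

**Lemma 1.** *If $G$ is integrable and continuous at $q$, $y_n\to q$ and $l\ge1$, then*
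$$\int K^l(u)G(y_n-\delta u)\,du\to G(q)\int K^l(u)\,du.$$

*Proof.* Choose $\eta>0$ so that $G$ is bounded on $[q-2\eta,q+2\eta]$. Dominated convergence handles the region $|\delta u|\le\eta$. The rest is at most $\eta^{-1}\|G\|_1\sup_{|u|>\eta/\delta}|u|K^l(u)$ in absolute value, which tends to zero. ∎

## 3 ASYMPTOTIC PROPERTIES BY CONDITIONING

For $0<F(y)<1$, let $P_y$ be the law under which the pairs $(L_i,D_i)$ are **independent**, and the $i$-th pair is distributed as $(L,D)$ given
$$L<y\quad(i<k),\qquad L=y\quad(i=k),\qquad L>y\quad(i>k).$$
Under $P_y$ we have $\hat q=y$. Call a deterministic sequence $y=y_n$ *local* if $y_n=q+O(n^{-1/2})$.

**Lemma 2.** *Let $\Phi_n$ be uniformly bounded symmetric functions of the $n$ pairs. If $E_{y_n}\Phi_n\to a$ for every local sequence, then $E[\Phi_n\mid\hat q]\xrightarrow{P}a$.*

*Proof.* Ties have probability zero. There are $n\binom{n-1}{k-1}$ ways to choose the observation of rank $k$ and those below it. Symmetry and Fubini's theorem therefore give, for every Borel set $A$,
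$$E[\Phi_n;\,\hat q\in A]=\int_A(E_y\Phi_n)\;n\binom{n-1}{k-1}F(y)^{k-1}(1-F(y))^{n-k}\,dF(y).$$
Taking $\Phi_n=1$ identifies the law of $\hat q$, so $E[\Phi_n\mid\hat q=y]=E_y\Phi_n$. By hypothesis, this tends to $a$ uniformly on $|y-q|\le Mn^{-1/2}$ for each $M$.

It remains to see that $\hat q=q+O_P(n^{-1/2})$. The uniform order statistic $F(\hat q)$ has mean $k/(n+1)$ and variance at most $1/n$, so $F(\hat q)=\alpha+O_P(n^{-1/2})$. The claim follows because $F$ is monotone and $F'(q)>0$. ∎

We may thus work under $P_y$. The next lemma supplies every moment we need.

**Lemma 3.** *Let $y=y_n$ be local and $l\ge1$. If $E|p(D)|<\infty$ and $G_p$ is continuous at $q$, then*
$$\frac1{n\delta}\sum_{i=1}^nE_y[p(D_i)K_i^l]=\int K^l(u)G_p(y-\delta u)\,du+o\big((n\delta)^{-1/2}\big)\;\to\;G_p(q)\int K^l.\tag{2}$$
*If $p^2$ also satisfies these hypotheses, then*
$$\frac1{n\delta}\sum_{i=1}^n\operatorname{Var}_y[p(D_i)K_i]\to G_{p^2}(q)\int K^2.\tag{3}$$

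*Proof.* By the definition of $P_y$,
$$E_y[p(D_i)K_i^l]=\begin{cases}\dfrac{\delta}{F(y)}\displaystyle\int_0^\infty K^l(u)G_p(y-\delta u)\,du,&i<k,\\[2ex]K^l(0)\,G_p(y)/g_0(y),&i=k,\\[1ex]\dfrac{\delta}{1-F(y)}\displaystyle\int_{-\infty}^0K^l(u)G_p(y-\delta u)\,du,&i>k.\end{cases}$$
The middle expression is $O(1)$. So are both integrals, by Lemma 1 applied to $|G_p|$. Since $F(y)=\alpha+O(n^{-1/2})$,
$$\frac{k-1}{nF(y)}=1+O(n^{-1/2}),\qquad\frac{n-k}{n(1-F(y))}=1+O(n^{-1/2}).$$
Summing over $i$ gives the equality in (2), with error $O(n^{-1/2}+(n\delta)^{-1})=o((n\delta)^{-1/2})$. Lemma 1 gives the limit.

For $l=1$, the squares of the $n$ expectations sum to $O(n\delta^2+1)=o(n\delta)$. Hence (3) follows from (2) applied to $p^2$ with $l=2$. ∎

### 3.1 Consistency of $V_n$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $E[D^2]<\infty$, and $g_1,g_2$ are continuous at $q$. Then $Q_n\xrightarrow{P}g_0(q)$ and $V_n\xrightarrow{P}r$.*

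*Proof.* Apply Lemma 3 with $p(d)=1$ and $p(d)=d$. Along any local sequence, $Q_n$ and $R_n$ have means tending to $g_0(q)$ and $g_1(q)$, and variances $O(1/(n\delta))$. By Chebyshev's inequality, the event $|Q_n-g_0(q)|+|R_n-g_1(q)|>\varepsilon$ has $P_y$-probability tending to zero. By Lemma 2 applied to its indicator, its unconditional probability also tends to zero. ∎

### 3.2 Asymptotic Normality of $V_n$

Put $\psi=g_1-rg_0$, so that $\psi(q)=0$. Under the hypotheses below, we can fix $\eta>0$ such that $\psi''$ exists and is bounded on $[q-2\eta,q+2\eta]$. The scaled bias caused by distant observations is
$$T_n(y)=\sqrt{n\delta}\int_{|\delta u|>\eta}K(u)\psi(y-\delta u)\,du.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $E|D|^{2+\gamma}<\infty$ for some $\gamma>0$, and that $h_{2+\gamma}$, $g_2$, $g_0''$ and $g_1''$ are defined near $q$ and continuous at $q$. Let $n\delta^5\to c\in[0,\infty)$, and set*
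$$\mu=\frac{\sqrt c\,\kappa}{2}\,\frac{g_0(q)g_1''(q)-g_1(q)g_0''(q)}{g_0^2(q)},\qquad\sigma^2=\frac{g_0(q)g_2(q)-g_1^2(q)}{g_0^3(q)}\int K^2.$$
*Then*
$$\sqrt{n\delta}\,(V_n-r)\Rightarrow\mu+\sigma N(0,1)\tag{4}$$
*if and only if $T_n(\hat q)\xrightarrow{P}0$. In particular, (4) holds if $|u|^3K(u)\to0$ as $|u|\to\infty$, or if $\psi$ is bounded.*

*Proof.* Let $\xi_i=(D_i-r)K_i/\sqrt{n\delta}$ and
$$S_n=\sum_{i=1}^n\xi_i=Q_n\sqrt{n\delta}\,(V_n-r).$$
By Theorem 1 and Slutsky's theorem, (4) is equivalent to $S_n\Rightarrow W$, where $W=g_0(q)(\mu+\sigma N(0,1))$. Fix a local sequence $y=y_n$. Under $P_y$ the $\xi_i$ are independent.

*Variance.* By (3) with $p(d)=d-r$,
$$\sum_i\operatorname{Var}_y\xi_i\to(g_2-2rg_1+r^2g_0)(q)\int K^2=g_0^2(q)\sigma^2.$$

*Lyapunov's condition.* We have $|d-r|^{2+\gamma}\le C(1+|d|^{2+\gamma})$. By (2) with $p(d)=1+|d|^{2+\gamma}$ and $l=2+\gamma$,
$$\sum_iE_y|\xi_i|^{2+\gamma}=O\big((n\delta)^{-\gamma/2}\big)\to0.$$

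*Mean.* By (2) with $p(d)=d-r$ and $l=1$,
$$E_yS_n=T_n(y)+\sqrt{n\delta}\int_{|\delta u|\le\eta}K(u)\psi(y-\delta u)\,du+o(1).$$
In the integral write $\psi(y-\delta u)=\psi(y)-\delta u\psi'(y)+\frac12\delta^2u^2\psi''(\zeta)$, with $\zeta$ between $y$ and $y-\delta u$. The first term is $O(n^{-1/2})$ because $\psi(q)=0$. The second integrates to zero by symmetry. The third integrates to $\delta^2(\kappa\psi''(q)/2+o(1))$ by dominated convergence. Thus
$$E_yS_n=T_n(y)+g_0(q)\mu+o(1).$$

Lyapunov's theorem now gives $S_n-T_n(y)\Rightarrow W$ under $P_y$. Apply Lemma 2 to $\Phi_n=\exp\{\mathrm it(S_n-T_n(\hat q))\}$. By bounded convergence, for every real $t$,
$$Ee^{\mathrm itS_n}=E\big[e^{\mathrm itT_n(\hat q)}E[\Phi_n\mid\hat q]\big]=Ee^{\mathrm itT_n(\hat q)}\cdot Ee^{\mathrm itW}+o(1).$$
Since $Ee^{\mathrm itW}$ never vanishes, $S_n\Rightarrow W$ if and only if $T_n(\hat q)\xrightarrow{P}0$.

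The two sufficient conditions follow from the bound
$$\sup_y|T_n(y)|\le\sqrt{n\delta^5}\,\min\Big\{\frac{\|\psi\|_1}{\eta^3}\sup_{|u|>\eta/\delta}|u|^3K(u),\;\frac{\|\psi\|_\infty}{\eta^2}\int_{|u|>\eta/\delta}u^2K(u)\,du\Big\}.\qquad∎$$

**Remark 2.** Theorems 1 and 2 correspond to Theorems 2 and 4 of Liu and Hong (2007), with $c=0$ giving their centered limit. Their hypotheses imply ours. The condition $g_0(q)>0$ is implicit in their formulas. The condition $uK(u)\to0$ appears in their Lemma 2. It also follows from their Assumption 4, since $|K'|\le1$ on $[u,\infty)$ with $u>0$ gives $u^2K^2(u)/2\le\int_u^\infty t^2K(t)\,dt$.

Our conclusion differs from the printed one in three respects, and each is forced.

1. The factor $c$ in the printed $\mu$ must be $\sqrt c/2$ (Section 5.1).
2. The printed hypotheses do not imply the tail condition (Section 5.2), which Theorem 2 shows to be necessary.
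3. We center at $r$. By Theorem 1, the limit can hold with center $q_\alpha'(\theta)$ only when $q_\alpha'(\theta)=r$ (see Remark 1 and Section 5.3).

Theorem 2 therefore covers every case in which the original conclusion is true.

## 4 IMPLEMENTATION ISSUES

### 4.1 Selection of $K$

The tail condition is automatic for any kernel that is eventually nonincreasing in $|u|$, because then $u^3K(u)\le8\int_{u/2}^ut^2K(t)\,dt\to0$ as $u\to\infty$. This includes the normal kernel used by Liu and Hong (2007) and all compactly supported kernels. In particular it includes the uniform and Epanechnikov kernels, which their smoothness assumption excludes.

### 4.2 Selection of $\delta_n$

Let $b=\kappa\psi''(q)/(2g_0(q))$ and $\delta_n=dn^{-1/5}$. When (4) holds, the limit law of $n^{2/5}(V_n-r)$ has second moment $b^2d^4+\sigma^2/d$. If $b\ne0$ and $\sigma>0$, this is smallest at $d=(\sigma^2/(4b^2))^{1/5}$. That is $4^{1/5}$ times the constant given by Liu and Hong (2007).

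## 5 EXAMPLES

The following examples justify Remark 2 and are not used in the proofs. In the first two, $Z$ is a standard normal variable independent of $L$, and the model is $L(\theta)=L+\theta D$ at $\theta=0$.

### 5.1 A Normal Model

Let $L$ be standard normal, $D=L+Z$, and let $K$ be the standard normal density. Then $r=q$, $\psi(x)=(x-q)g_0(x)$ and $\psi''(q)=-2qg_0(q)$. Theorem 2 gives $\mu=-q\sqrt c$, whereas the printed formula gives $-2qc$.

### 5.2 A Kernel with Distant Bumps

Let $B\ge0$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. With a normalizing constant $C$, put
$$K(u)=C\sum_{j\ge3}2^{-5j/2}B(|u|-2^j).$$
This kernel has a finite second moment, and it and each of its derivatives are $O(|u|^{-5/2})$.

Let $g_0(x)$ equal $1/2$ on $(-1/2,1/2)$, equal $(x-1)^{-3/4}/8$ on $(1,2)$, and vanish elsewhere. Take $D=\mathbf 1\{L>1\}+Z$, $\alpha=1/4$ and $\delta=n^{-1/5}$. Then $q=r=0$, and every $g_m$ and $h_m$ is constant near zero. The distribution function of $L+\theta D$ is $F+o(\theta)$ uniformly near zero, so $q_\alpha'(0)=0$ as well. All hypotheses of Theorem 4 of Liu and Hong (2007) hold.

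Here $\psi=g_0\mathbf 1_{(1,2)}\ge0$. Take $\eta=1/8$ and $n=32^j$, so that $\delta=2^{-j}$. If $|y|\le\delta/2$ and $1<x<1+\delta/2$, then $K((y-x)/\delta)\ge C\delta^{5/2}$. Hence
$$T_n(y)\ge\delta^{-3}\,C\delta^{5/2}\int_1^{1+\delta/2}\psi(x)\,dx=2^{-5/4}C\delta^{-1/4}\to\infty.$$
Since $P(|\hat q|\le\delta/2)\to1$, Theorem 2 shows that (4) fails.

### 5.3 An Irregular Model

Let $U$ be standard normal, and let $a$ be smooth and compactly supported, with $a(0)=1$ and $|a'|<1$. Put $L(0)=U$ and $L(\theta)=U+\theta a(U/\theta)$ for $\theta\ne0$. This is increasing in $U$, so its median is $\theta$.

The paths have a deterministic Lipschitz constant, each $L(\theta)$ has a continuous positive density, and $L'(\theta)$ is a.s. a continuous function of $L(\theta)$. Thus Assumptions 1–3 of Liu and Hong (2007) hold. Yet $L'(0)=0$ a.s., so $r=0$ while $q_{1/2}'(0)=1$. The identity (1) therefore needs some further regularity, such as that in Remark 1.

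## 6 CONCLUSIONS

For i.i.d. data, conditioning on the sample quantile reduces the analysis of the kernel estimator to one moment formula for independent variables. Under the stated moment and local regularity conditions, Chebyshev's inequality then gives consistency. Lyapunov's theorem gives the normal limit (4) exactly when the bias from distant observations is negligible, which is always the case for the usual kernels.

## REFERENCES

Billingsley, P. 1995. *Probability and Measure*. Third Edition. Wiley, New York.

David, H. A. and H. N. Nagaraja. 2003. *Order Statistics*. Third Edition. Wiley, Hoboken.

Gouriéroux, C., J.-P. Laurent, and O. Scaillet. 2000. Sensitivity analysis of values at risk. *Journal of Empirical Finance*, 7: 225–245.

Gribkova, N. V., J. Su, and R. Zitikis. 2023. Estimating the VaR-induced Euler allocation rule. *ASTIN Bulletin*, 53.

Hong, L. J. 2009. Estimating quantile sensitivities. *Operations Research*, 57: 118–130.

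Kaufmann, E. and R.-D. Reiss. 1992. On conditional distributions of nearest neighbors. *Journal of Multivariate Analysis*, 42: 67–76.

Liu, G. and L. J. Hong. 2007. Kernel estimation for quantile sensitivities. *Proceedings of the 2007 Winter Simulation Conference*.

Liu, G. and L. J. Hong. 2009. Kernel estimation of quantile sensitivities. *Naval Research Logistics*, 56: 511–525.

Mack, Y. P. 1981. Local properties of k-NN regression estimates. *SIAM Journal on Algebraic and Discrete Methods*, 2: 311–323.

Mack, Y. P. and M. Rosenblatt. 1979. Multivariate k-nearest neighbor density estimates. *Journal of Multivariate Analysis*, 9: 1–15.

Parzen, E. 1962. On estimation of a probability density function and mode. *The Annals of Mathematical Statistics*, 33: 1065–1076.

Peng, Y., M. C. Fu, P. W. Glynn, and J. Hu. 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. *Proceedings of the 2017 Winter Simulation Conference*.

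Schuster, E. F. 1972. Joint asymptotic distribution of the estimated regression function at a finite number of distinct points. *The Annals of Mathematical Statistics*, 43: 84–88.

van der Vaart, A. W. and J. A. Wellner. 2007. Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series*, 55: 234–252.
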